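# The Price of Treating a Bradley–Terry User as Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what is lost when a preference elicitation method treats noisy comparisons as error-free. This is the central design choice in UserAlign (Pădurean et al., 2025). We consider Bradley–Terry–Luce users with a linear utility of norm at most $S$ in $\mathbb R^d$, and finite response pools that are sufficiently dense on a sphere, hence exponentially large. On these pools we prove lower bounds that hold **for any number of queries**. A method whose output is optimal for some nonzero parameter agreeing with all answers has worst-case expected regret $\Omega(\min\{S,\sqrt d\})$. This is tight on suitable pools. More generally, to reach regret $\epsilon\le c\min\{S,\sqrt d\}$, any method must contradict $\Omega(d^2/(\epsilon^2\log^2d))$ answers of some user in expectation. Up to logarithms, that many queries also suffice on suitable pools. Finally, on pools of size $d^{O(d)}$, with $S\ge1$ fixed and a uniformly random user, the expected win-rate of UserAlign is at most $1/2+O(\sqrt{\log d/d})$, while that of the best response stays bounded away from $1/2$.

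## 1 Introduction

A generative system can personalize its output by asking a user to compare candidate responses. The standard model for the answers is the Bradley–Terry–Luce (BTL) model, under which confidence sets shrink slowly. A common shortcut is to discard every preference parameter that disagrees with an answer. This leads to our question: *How accurate can a method be if it believes a noisy user, and how many answers must it overrule to do better?*

Pădurean et al. [1] give a method of each kind. Their loss-based method provably returns an $\epsilon$-optimal response with high probability, but it asks many queries. Their main method, UserAlign, intersects the loss-based confidence set with the halfspaces given by the answers. It is much faster in their experiments, including a two-dimensional one with BTL users, but it comes without a guarantee.

We show that the guarantee of the first method cannot be extended to the second. The obstruction persists under any change of estimator, stopping rule or final selection, and a related obstruction applies to every method. Our contributions, all for BTL users and dense pools on a sphere, are as follows.

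- We measure a method by the number $k$ of answers that its output overrules. (Section 3)
- We prove that such a method obeys the lower bound one expects for $d+k\log^2d$ queries, however many it asks. For $k=0$, the worst-case regret is $\Omega(\min\{S,\sqrt d\})$. (Section 4.1)
- On pools of size $d^{O(d)}$, we prove the same bound with $d\log d$ for every method that chooses its challengers from the version space, including UserAlign. (Section 4.1)
- On suitable pools, we match the bound for $k=0$ up to a constant, and the required number of overruled answers up to logarithms. (Section 4.2)

## 2 Related Work

Version-space elimination underlies polyhedral conjoint analysis [2] and minimax-regret elicitation [3]. With error-free answers, it finds a near-best item of any bounded pool in polynomially many comparisons [4, 5]. Its sensitivity to response errors is well documented and has motivated probabilistic variants [6, 7]. We know of no earlier lower bound on this loss that covers all adaptive query rules with an unlimited budget.

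Under independent sampling, noisy labels cease to be linearly separable at a sample size proportional to $d$ [8, 9]. Zhang [10] studies such thresholds on comparison graphs. An adaptive method can avoid them. For example, it can measure $d-1$ coordinates arbitrarily often and the last one once, and one of $\pm e_d$ still contradicts no answer. Agreement with the data therefore bounds neither the sample size nor the Fisher information.

Another line of work bounds the number of queries. Finding an $\epsilon$-optimal action on a ball takes order $d^2/\epsilon^2$ noisy linear observations ([11]; see [12] for a recent account). Lower bounds for logistic feedback appear in [13, 14]. Every overruled answer is a query, so Corollary 1 implies the $d^2/\epsilon^2$ rate for comparisons, up to $\log^2 d$. It also applies when queries are free, where those bounds say nothing.

We borrow four ideas:

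- Matrix exponential potentials on polynomial features of many degrees are due to Sakaue [15], who obtained $O(\sqrt d)$ regret in online inverse optimization. Without overruled answers, our Lemma 1 is a martingale counterpart of that bound.
- The inflated-volume potential in Lemma 2 comes from contextual search [16].
- Lemma 3 is the integration by parts behind the van Trees inequality [17].
- Algorithm 1 reduces to planar searches, as in [18].

## 3 Problem Formulation

**System-user interaction.** We fix the prompt and identify each response with its feature vector in $\mathbb R^d$, where $d\ge2$. The pool $\mathcal Y$ consists of $K<\infty$ vectors of norm $1/2$, so differences have norm at most 1, as in [1]. For $\rho\in(0,1]$, the pool is **$\rho$-dense** if every unit vector is within $\rho$ of $2y$ for some $y\in\mathcal Y$. Such pools exist with $K\le(3/\rho)^d$.

In round $t=1,2,\dots$, the method shows $y_t,y_t'\in\mathcal Y$. Put $z_t=y_t-y_t'$. A user with parameter $\theta$ answers $r_t=1$ with probability $p_t=\mu(\langle\theta,z_t\rangle)$, where $\mu(x)=1/(1+e^{-x})$, and answers $r_t=0$ otherwise. The method may be adaptive and randomized. It stops at an almost surely finite time $\tau$ and outputs $\widehat y\in\mathcal Y$.

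**Objective.** Let $y^\star$ maximize $\langle\theta,y\rangle$ over the pool. The regret is $\mathrm{Reg}=\langle\theta,y^\star-\widehat y\rangle$. The win-rate of $y$ is $\mu(\langle\theta,y-\widetilde y\rangle)$, where $\widetilde y$ is a fixed baseline with $\|\widetilde y\|\le1/2$.

**Overruled answers.** Let $g_t=(2r_t-1)z_t$ be the winner minus the loser. Define

$$k_t(u)=\#\{s\le t:\langle u,g_s\rangle<0\},\qquad \mathcal H_t=\{u\in\mathbb R^d:k_t(u)=0\}.$$

The cone $\mathcal H_t$ is the version space of [1]. The number of answers that the output **overrules** is

$$\widehat k=\min\Big\{k_\tau(u):\ \|u\|=1,\ \widehat y\in\arg\max_{y\in\mathcal Y}\langle u,y\rangle\Big\}.$$

Thus the method is credited with the most favorable explanation of its output, and ties count as agreement. We fix a minimizer $\widehat u$ as a function of the transcript and the output. A method is **trusting** if $\widehat k=0$ always.

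**Challenger methods.** In a challenger method, every query consists of responses $y,y'$ for which some $u\in\mathcal H_{t-1}$ satisfies

$$y\in\arg\max_{y''\in\mathcal Y}\langle u,y''\rangle,\qquad\langle u,y-y'\rangle>0.\tag{1}$$

The output is unrestricted.

## 4 Methodology

**Preliminaries.** The letters $c,C$ denote positive absolute constants. We first place UserAlign in our framework. All proofs are in Appendix B.

**Proposition 1.** *UserAlign (Algorithms 2 and 3 of [1]) is a challenger method for every threshold $\epsilon\ge0$, confidence level and norm bound.*

### 4.1 Lower Bounds for an Unlimited Number of Queries

Fix a $\rho$-dense pool and a set of users. We say that a method has **effective budget** $n$ on this set in either of two cases:

- **(A)** $\mathbb E_\theta\widehat k\le k$ for all these users, and $n=d+k\log^2d$.
- **(B)** It is a challenger method, $\rho^2d\log K\le1$, and $n=d\log d$.

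The pool condition in (B) holds whenever $\rho\le d^{-2}$ and $K\le(3/\rho)^d$. Neither case limits $\tau$.

**Theorem 1.** *Let $S>0$ and let the pool be $\rho$-dense. If a method has effective budget $n$ on the users with $S/2\le\|\theta\|\le S$, then one of these users has*

$$\mathbb E_\theta\,\mathrm{Reg}\ \ge\ c\min\Big\{S,\frac{d^2}{Sn}\Big\}-S\rho^2 .$$

The next theorem concerns the win-rate objective of [1] and an average user.

**Theorem 2.** *Let the pool be $\rho$-dense, and let $\theta$ be uniform in the ball of radius $S\ge1$. A method with effective budget $n$ on this ball has expected win-rate at most*

$$\frac12+C\,\frac{S^2\sqrt n}{d}+S\rho .$$

*The expected win-rate of $y^\star$ is at least $\mu(S/2)-S/\sqrt d-S\rho$.*

For example, take $S=3$, the value used in [1], with $\rho=d^{-2}$ and $K\le(3d^2)^d$. As $d$ grows, the best response has expected win-rate at least $0.81-o(1)$. That of UserAlign is at most $1/2+O(\sqrt{\log d/d})$, even with $\epsilon=0$.

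### 4.2 Matching Upper Bounds

In the following method, *testing* a unit vector $a$ means comparing $a/2$ with $-a/2$ exactly $m$ times and taking the majority. The test is positive if $a/2$ wins.

> **Algorithm 1: Coordinate merging** (odd $m$, norm bound $S$)
>
> 1. Test each $e_i$, and let $s_i\in\{\pm1\}$ be the result. Set $u_1=s_1e_1$ and $J=\lceil\log_2(2+S\sqrt m)\rceil$.
> 2. For $i=2,\dots,d$:
>    - Let $a(\varphi)=\cos\varphi\;u_{i-1}+\sin\varphi\;s_ie_i$ and $I=[0,\pi/2]$.
>    - Repeat $J$ times: test the derivative $a'(\varphi)$ at the midpoint of $I$. Keep the closed upper half of $I$ if the test is positive, and the closed lower half otherwise.
>    - Set $u_i=a(\widehat\varphi)$, where $\widehat\varphi$ is the midpoint of $I$.
> 3. Output $u_d/2$.

Let $\mathcal Y_{m,S}$ be the finite set of responses that this algorithm can show or output.

**Theorem 3.** *On any pool containing $\mathcal Y_{m,S}$, Algorithm 1 asks $O(md\log(2+S\sqrt m))$ queries. For $0<\|\theta\|\le S$, it satisfies*

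$$\mathbb E_\theta\,\mathrm{Reg}\le\min\Big\{\|\theta\|,\frac{Cd}{m\|\theta\|}\Big\}.$$

*For $m=1$, it is trusting.*

Hence, on a sufficiently dense pool containing $\mathcal Y_{1,S}$, the minimax regret of trusting methods over $S/2\le\|\theta\|\le S$ is $\Theta(\min\{S,d/S\})$, for every $S$ and $d$. Over the whole parameter ball, we obtain the following.

**Corollary 1.** *Let the pool be $\rho$-dense with $\rho\le c$, and take worst cases over $\|\theta\|\le S$.*

1. *Every trusting method has worst-case expected regret at least $c\min\{S,\sqrt d\}$. This is attained up to a constant if the pool contains $\mathcal Y_{1,S}$.*
2. *If $\rho^2d\log K\le1$, every challenger method has worst-case expected regret at least $c\min\{S,\sqrt{d/\log d}\}$.*
3. *Let $0<\epsilon\le c\min\{S,\sqrt d\}$. Every method with worst-case expected regret at most $\epsilon$ has*
$$\sup_{\|\theta\|\le S}\mathbb E_\theta\widehat k\ \ge\ \frac{c\,d^2}{\epsilon^2\log^2d}.$$
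*If the pool contains $\mathcal Y_{m,S}$ for a suitable $m=\Theta(d/\epsilon^2)$, this regret is attained with $O(d^2\epsilon^{-2}\log(2+S\sqrt d/\epsilon))$ queries in total.*

## 5 Concluding Discussions

On dense spherical pools, the regret of a trusting method cannot be driven below order $\min\{S,\sqrt d\}$ by asking more questions. To go lower, a method must overrule nearly as many answers as a query-optimal method collects.

Our results have three limitations. First, the pools are exponentially large and the users are noisy, so the bounds do not conflict with the experiments in [1]. Second, we do not know the optimal logarithmic factors in (A) and (B). Third, the fixed-budget variant of UserAlign in [1] switches to random challengers once no viable one remains. Case (A) covers that variant, but case (B) need not.

## A Table of Contents

- Appendix B.1 proves Proposition 1 and outlines the lower bounds.
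- Appendix B.2 proves three lemmas.
- Appendix B.3 proves Theorems 1 and 2.
- Appendix B.4 proves Theorem 3 and Corollary 1.

## B Proofs

### B.1 Overview

**Proof of Proposition 1.** If the confidence set of UserAlign misses the version space, the algorithm replaces it by the single maximum likelihood estimate. Its stopping statistic $B(t)$ is then 0, and it stops.

Otherwise, it chooses $(y^{(2)},\widetilde\theta)$ to maximize $\langle\widetilde\theta,y^{(2)}-y^{(1)}\rangle$, with $\widetilde\theta$ ranging over a subset of the version space. So $y^{(2)}$ is a best response for $\widetilde\theta$. The pair is shown only if the maximum exceeds $\epsilon\ge0$, which gives (1). Almost sure termination follows from Lemma 2 below, because $p_t(1-p_t)\ge\mu'(\|\theta\|)>0$. ∎

Throughout, we write

$$\xi_t=r_t-p_t,\qquad v_t=p_t(1-p_t),\qquad M_t=\sum_{s\le t}\xi_sz_s .$$

Note that $v_t\le\min\{p_t,1-p_t\}\le|\xi_t|\le1$ and $\xi_tz_t=|\xi_t|g_t$. After the method stops, we pad with $z_t=0$.

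On a sphere, a best response $y$ for a unit vector $u$ minimizes $\|2y-u\|$. Hence

$$\|2y-u\|\le\rho.\tag{2}$$

**Proof Sketch of Theorems 1 and 2.**

- Lemma 1 shows that $M_t$, although it may be large, has a small component along every direction that overrules few answers.
- Lemma 2 shows that, for challenger methods, $M_t$ itself is small.
- Lemma 3 expresses the correlation between an estimate and $\theta$ through the component of $M_t$ along that estimate.

### B.2 Lemmas

**Lemma 1.** *Let $z_1,\dots,z_N$ be predictable vectors in the unit ball of $\mathbb R^d$. Let $r_t\in\{0,1\}$ have arbitrary conditional means $p_t$. For every $\lambda>0$,*

$$\mathbb E\sup_{\|u\|\le1}\big(\langle u,M_N\rangle-\lambda k_N(u)\big)\le C\Big(\sqrt d+\frac{\log^2d}{\lambda}\Big).$$

**Proof of Lemma 1.** *Step 1: polynomial features.* For $j\ge1$ and a unit vector $u$, let

$$\psi_j(u)=u^{\otimes j}\oplus u^{\otimes(j+1)}\in\mathrm{Sym}^j(\mathbb R^d)\oplus\mathrm{Sym}^{j+1}(\mathbb R^d).$$

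Then $\|\psi_j(u)\|^2=2$. Counting monomials, the dimension $D_j$ of this space satisfies $1+D_j\le\binom{d+j+1}{d}$.

Fix a unit vector $e$. For $U\in\mathrm{Sym}^{j-i}(e^\perp)$, define $\iota_{j,i}U$ as follows: sum over all ways to place $e$ in $i$ of the $j$ tensor positions and $U$ in the others, then divide by $\binom ji^{1/2}$. The maps $\iota_{j,0},\dots,\iota_{j,j}$ are isometries with orthogonal ranges. If $u=xe+u'$ with $u'\perp e$, then

$$u^{\otimes j}=\sum_{i=0}^j\binom ji^{1/2}x^i\,\iota_{j,i}\big(u'^{\otimes(j-i)}\big).$$

Let $A_j(e)$ exchange $\iota_{j,1}U$ and $\iota_{j+1,2}U$ for all $U\in\mathrm{Sym}^{j-1}(e^\perp)$, and let it vanish on the orthogonal complement of these vectors. It is symmetric and has norm 1. Put $c_j=j\sqrt{2(j+1)}\ge j^{3/2}$. The expansion gives

$$\langle\psi_j,A_j\psi_j\rangle=c_jf_j(x),\qquad \langle\psi_j,A_j^2\psi_j\rangle=\Big(jx^2+\tbinom{j+1}2x^4\Big)(1-x^2)^{j-1}\le c_jh_j(x),$$

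where

$$f_j(x)=x^3(1-x^2)^{j-1},\qquad h_j(x)=(j^{-1/2}x^2+j^{1/2}x^4)(1-x^2)^{j-1}.$$

*Step 2: one matrix martingale per degree.* We use a consequence of Lieb's theorem [19, Corollary 3.3]. For a fixed symmetric $H$ and a bounded random symmetric $X$,

$$\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X).$$

Omit rounds with $z_t=0$, and put $A_{j,t}=\|z_t\|A_j(z_t/\|z_t\|)$. Let $\eta_j\in(0,1]$. Since $e^y\le1+y+y^2$ for $|y|\le1$, diagonalizing $A_{j,t}$ gives

$$\log\mathbb E[e^{\eta_j\xi_tA_{j,t}}\mid\text{past}]\preceq\eta_j^2v_tA_{j,t}^2.$$

The trace exponential is monotone in the semidefinite order. Iterating over $t$ therefore shows that

$$W_j=\operatorname{tr}\exp\sum_t\big(\eta_j\xi_tA_{j,t}-\eta_j^2v_tA_{j,t}^2\big)$$

has mean at most $D_j$. The largest eigenvalue of the sum is at most $Z_j=\log(1+W_j)$. Moreover $Z_j\ge0$ and $\mathbb EZ_j\le\log(1+D_j)$.

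Evaluate the quadratic form of the sum at $\psi_j(u)$. Put $x_t=\langle u,g_t\rangle/\|z_t\|$ and $\beta_t=|\xi_t|\|z_t\|\le1$. The function $f_j$ is odd, $h_j$ is even and nonnegative, and $v_t\|z_t\|^2\le\beta_t$. Hence, simultaneously for all unit $u$,

$$\sum_t\beta_t\big(f_j(x_t)-\eta_jh_j(x_t)\big)\le\frac{2Z_j}{\eta_jj^{3/2}}.\tag{3}$$

*Step 3: summing over degrees.* Set $a=\lambda/2$, $\omega_j=\min\{1,a\sqrt j\}$ and $\eta_j=\omega_j/24$.

For $0<|x|\le1$, let $\nu=\min\{|x|,a\}$, and let $G$ be geometric with $\mathbb P(G=j)=x^2(1-x^2)^{j-1}$. Then $\mathbb EG=x^{-2}$ and $\mathbb E\sqrt G\le1/|x|$. Every atom of $G$ has mass at most $x^2$, so

$$\mathbb P\Big(G\ge\frac1{2x^2}\Big)\ge\frac12,\qquad\mathbb EG^{-1/2}\le x^2\sum_{j\le x^{-2}}j^{-1/2}+|x|\le3|x|.$$

It follows that

$$\sum_jf_j(x)=x,\qquad\sum_j\omega_j|f_j(x)|=|x|\,\mathbb E\omega_G\in[\nu/3,\nu],$$

$$\sum_j\omega_jh_j(x)=\mathbb E\big[\omega_GG^{-1/2}\big]+x^2\,\mathbb E\big[\omega_GG^{1/2}\big]\le3\nu+\nu.$$

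Therefore

$$\sum_j(1+\omega_j)\big(f_j(x)-\eta_jh_j(x)\big)\ \ge\ x+\sum_j\omega_jf_j(x)-\frac\nu3\ \ge\ x-\lambda\mathbf 1\{x<0\}.$$

At $x=0$, both ends of this inequality vanish. Multiply (3) by $1+\omega_j\le2$ and sum over $j$. Since $\sum_t\beta_tx_t=\langle u,M_N\rangle$, we get

$$\langle u,M_N\rangle-\lambda k_N(u)\le96\sum_j\frac{Z_j}{\omega_jj^{3/2}}\le96\sum_jZ_j\Big(j^{-3/2}+\frac{2}{\lambda j^2}\Big).$$

The right side is nonnegative and $k_N$ is invariant under positive scaling. So the bound extends to all $\|u\|\le1$.

*Step 4: expectations.* The estimate $\binom pq\le(ep/q)^q$ gives $\mathbb EZ_j\le Cj\log(ed/j)$ for $j\le d$, and $\mathbb EZ_j\le Cd\log(ej/d)$ for $j>d$. Comparison with integrals yields

$$\sum_jj^{-3/2}\,\mathbb EZ_j\le C\sqrt d,\qquad\sum_jj^{-2}\,\mathbb EZ_j\le C\log^2d.\qquad∎$$

**Lemma 2.** *On a $\rho$-dense pool, any query rule obeying (1) satisfies, for every $\theta$,*

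$$\mathbb E_\theta\sum_{t\le\tau}v_t\le Cd^2\log K,\qquad\mathbb E_\theta\sum_{t\le\tau}v_t\|z_t\|^2\le C\big(d\log d+\rho^2d^2\log K\big).$$

*In particular, in case (B), $\mathbb E_\theta\|M_N\|^2\le Cd\log d$ for every $N$.*

**Proof of Lemma 2.** We use one observation twice. Suppose that a potential never increases and stays in an interval of length $\Lambda$. Suppose that, in each round of a predictable set $I$, one of the two answers lowers it by at least $\gamma$. Each answer has probability at least $v_t$, so $\mathbb E\sum_{t\in I}v_t\le\Lambda/\gamma$.

*All queries.* Consider the hyperplanes $(y-y')^\perp$, for $y,y'\in\mathcal Y$, that do not contain $\mathcal H_t$. They cut the span of $\mathcal H_t$ into at most $(\binom K2+1)^d\le K^{2d}$ regions. Let $P_t\ge1$ count the regions inside $\mathcal H_t$, and use the potential

$$\log_2P_t+(1+2d\log_2K)\dim\mathcal H_t.$$

It never increases, and it falls by at least 1 whenever the dimension falls.

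By (1), the queried hyperplane does not contain $\mathcal H_{t-1}$. If the cone lies on one side of it, one answer lowers the dimension. Otherwise the hyperplane splits the regions, and one answer keeps at most half of them. This proves the first bound.

*Long queries.* Fix $h\in(0,1/2]$. Let $\alpha=h/(4d)$, let $\mathbb B$ be the unit ball, and put $L_t=(\mathcal H_t\cap\mathbb B)+\alpha\mathbb B$. The potential $\log\operatorname{vol}L_t$ never increases, and its range is at most $d\log(1+4d/h)$.

Consider a round with $\|z_t\|\ge2\max\{h,\rho\}$. Take $y,y'$ and a unit vector $u$ as in (1), and set $e=(y-y')/\|z_t\|$. Since $\langle2y,y-y'\rangle=\|z_t\|^2$, inequality (2) gives

$$\langle u,e\rangle\ge\|z_t\|-\rho\ge h.$$

The convex body $L=L_{t-1}$ contains $u+\alpha e$. This point has height at least $h$ above each section $L\cap\{\langle\cdot,e\rangle=s\}$ with $|s|\le\alpha$. By the volume formula for cones, each such section has area at most $d\operatorname{vol}(L)/h$. So the slab $|\langle\cdot,e\rangle|\le\alpha$ contains at most half the volume of $L$.

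The two possible bodies $L_t$ lie in $L\cap\{\langle\cdot,e\rangle\ge-\alpha\}$ and $L\cap\{\langle\cdot,e\rangle\le\alpha\}$. One of them therefore has volume at most $\frac34\operatorname{vol}L$. Hence

$$\mathbb E\sum_tv_t\mathbf 1\{\|z_t\|\ge2\max\{h,\rho\}\}\le4d\log(1+4d/h).$$

Integrating against $8h\,dh$ over $(0,1/2]$ gives $\mathbb E\sum_tv_t\|z_t\|^2\mathbf 1\{\|z_t\|\ge2\rho\}\le Cd\log d$. By the first bound, the remaining queries contribute at most $C\rho^2d^2\log K$.

The last claim follows from the orthogonality of martingale differences. ∎

**Lemma 3.** *Let $\vartheta$ be uniform in the centered ball of radius $R$ in a $d'$-dimensional subspace $E$, and let $\theta=\theta_0+\vartheta$ for a fixed $\theta_0$. Put $\chi=(R^2-\|\vartheta\|^2)/2$, so that $\chi\ge0$ and $\mathbb E\chi=R^2/(d'+2)$. Stop a method at a bounded stopping time $T$. Let $w\in E$ be a bounded function of its transcript and random seed. Then, for every smooth $f:\mathbb R\to\mathbb R$,*

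$$\mathbb E\big[\langle w,\vartheta\rangle f(\langle w,\vartheta\rangle)\big]=\mathbb E\Big[\chi\,\big(\|w\|^2f'(\langle w,\vartheta\rangle)+f(\langle w,\vartheta\rangle)\langle w,M_T\rangle\big)\Big].$$

**Proof of Lemma 3.** Fix the seed and one of the finitely many transcripts, which fixes $w$. The transcript has probability $\ell(\theta)=\prod_{t\le T}\mu(\langle\theta,g_t\rangle)$, and $\nabla\ell=\ell M_T$.

The vector field $\chi f(\langle w,\vartheta\rangle)\ell\,w$ vanishes on the boundary of the ball. So its divergence in $E$ integrates to zero. Expand the divergence using $\nabla\chi=-\vartheta$, sum over transcripts, and average over seeds. ∎

### B.3 Lower Bounds

**Full Proof of Theorem 1.** For a small absolute constant $c_0$, put

$$\theta_0=\frac S2e_d,\qquad R=\min\Big\{\frac S2,\frac{c_0d}{\sqrt n}\Big\},\qquad \mathcal W=\{w\perp e_d:\|w\|\le2R\}.$$

Draw $\vartheta$ uniformly from the ball of radius $R$ in $e_d^\perp$. Then $\theta=\theta_0+\vartheta$ has norm in $[S/2,S]$. Write $\bar\theta=\theta/\|\theta\|$, and define the event

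$$\mathcal G=\{\|\widehat u-\bar\theta\|\le R/(16S)\}.$$

We will show that $\mathbb P(\mathcal G^c)\ge1/100$.

*Step 1: local coordinates.* When $\widehat u_d>0$, let $\widehat w\perp e_d$ be the vector for which $\theta_0+\widehat w$ is a positive multiple of $\widehat u$.

On $\mathcal G$, write $\|\theta\|\widehat u=\theta+\zeta$, where $\|\zeta\|\le R/16$. Then $\widehat u_d>0$ and $\widehat w=q(\vartheta+\zeta-\zeta_de_d)$, with $q=S/(S+2\zeta_d)$. Here $q\le2$ and $|q-1|\le4\|\zeta\|/S$. So on $\mathcal G$,

$$\|\widehat w-\vartheta\|\le4\|\zeta\|\le R/4,\qquad\widehat w\in\mathcal W.\tag{4}$$

*Step 2: an estimate with a small score.* Fix $N$. We construct a stopping time $T\le N$ and an estimate $w\in\mathcal W$ such that, for every $\theta$,

$$\mathbb E_\theta\langle w,M_T\rangle\le CR\sqrt n.\tag{5}$$

In case (B), let $T=\min\{\tau,N\}$. Set $w=\widehat w$ if $\tau\le N$ and $\widehat w$ is defined and lies in $\mathcal W$. Otherwise set $w=0$. Lemma 2 and the Cauchy–Schwarz inequality give (5).

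In case (A), let $T$ be the minimum of $\tau$, $N$, and the first time $t$ at which

$$\min_{w\in\mathcal W}k_t(\theta_0+w)>100k.$$

Set $w=\widehat w$ if $T=\tau$, $\widehat k\le100k$, and $\widehat w$ is defined and lies in $\mathcal W$. Otherwise let $w$ minimize $k_T(\theta_0+w)$ over $\mathcal W$. Counts grow by at most one per round, so in all cases $k_T(\theta_0+w)\le100k+1$.

Let $z_t^\perp$ be the projection of $z_t$ onto $e_d^\perp$. Let $b_t$ be $\langle\theta_0,z_t\rangle/(2R)$ clipped to $[-1,1]$. Define

$$\widetilde z_t=\frac{z_t^\perp+b_te_d}{\sqrt2}\,\mathbf 1\{t\le T\},\qquad\widetilde u=\frac{w/(2R)+e_d}{\sqrt2}.$$

Both vectors have norm at most 1, and $\widetilde z_t$ is predictable. For $t\le T$,

$$2\langle\widetilde u,\widetilde z_t\rangle=\frac{\langle w,z_t\rangle}{2R}+b_t .$$

The first term on the right lies in $[-1,1]$. So the sum is either zero or has the sign of $\langle\theta_0+w,z_t\rangle$. Thus $\widetilde u$ overrules at most $100k+1$ answers of the sequence $(\widetilde z_t,r_t)$.

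The sum $\sum_{t\le T}\xi_tb_t$ has mean zero. Lemma 1 with $\lambda=\log d/\sqrt{100k+1}$ now gives

$$\mathbb E_\theta\langle w,M_T\rangle=4R\,\mathbb E_\theta\Big\langle\widetilde u,\sum_t\xi_t\widetilde z_t\Big\rangle\le CR\big(\sqrt d+\sqrt{k+1}\,\log d\big).$$

This proves (5).

*Step 3: the estimate is inaccurate.* Apply Lemma 3 with $f=1$. By (5), for small enough $c_0$,

$$\mathbb E\langle w,\vartheta\rangle\le\frac{R^2}{d+1}\,CR\sqrt n\le\frac{R^2}{24}.$$

Also $\mathbb E\|\vartheta\|^2=R^2(d-1)/(d+1)\ge R^2/3$. Hence $\mathbb E\|w-\vartheta\|^2\ge R^2/4$. Since $\|w-\vartheta\|\le3R$, we get

$$\mathbb P(\|w-\vartheta\|>R/4)\ge1/48.$$

Suppose that $\mathcal G$ holds, that $\tau\le N$, and, in case (A), that $\widehat k\le100k$. Then (4) implies $T=\tau$, $w=\widehat w$ and $\|w-\vartheta\|\le R/4$. In case (A), $\mathbb P(\widehat k>100k)\le1/100$ by Markov's inequality, and this probability is zero if $k=0$. Letting $N\to\infty$ gives

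$$\mathbb P(\mathcal G^c)\ge\frac1{48}-\frac1{100}\ge\frac1{100}.$$

*Step 4: regret.* By (2),

$$\mathrm{Reg}=\frac{\|\theta\|}4\big(\|2\widehat y-\bar\theta\|^2-\|2y^\star-\bar\theta\|^2\big)\ge\frac{\|\theta\|}4\Big(\frac12\|\widehat u-\bar\theta\|^2-2\rho^2\Big).$$

So the regret averaged over the prior is at least $cR^2/S-S\rho^2$. Substituting $R$ proves the theorem. ∎

**Full Proof of Theorem 2.** Let $\sigma^2=S^2/(d+2)$, $T=\min\{\tau,N\}$ and $w=\widehat u\,\mathbf 1\{\tau\le N\}$. For every user in the ball,

$$\mathbb E_\theta\langle w,M_T\rangle_+\le C\sqrt n.$$

In case (B), this follows from Lemma 2. In case (A), apply Lemma 1 with $\lambda=\log d/\sqrt{k+1}$, noting that $k_T(w)\le\widehat k$ and that the supremum in the lemma is nonnegative.

Now use Lemma 3 with $E=\mathbb R^d$, $\theta_0=0$, $R=S$ and $f(x)=\mu(x/\sigma)$. This function satisfies $0\le f\le1$, $f'\le1/(4\sigma)$ and $xf(x)\ge x_+-\sigma$. Letting $N\to\infty$, we obtain

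$$\mathbb E\langle\theta,\widehat u\rangle_+\le2\sigma+C\sigma^2\sqrt n .$$

We have $\mu(x)\le1/2+x_+/4$ and $\mathbb E|\langle\theta,\widetilde y\rangle|\le\sigma/2$. By (2), $\langle\theta,\widehat y\rangle\le(\langle\theta,\widehat u\rangle+S\rho)/2$. Finally, $\sigma\le CS^2\sqrt n/d$, because $S\ge1$ and $n\ge d\log2$. Together these prove the first claim.

For the second claim, note that $\mathbb E(S-\|\theta\|)=S/(d+1)$. So (2) gives

$$\mathbb E\big|\langle\theta,y^\star-\widetilde y\rangle-S/2\big|\le\frac{S}{2(d+1)}+\frac{S\rho}2+\frac\sigma2.$$

The claim follows because $\mu$ is $1/4$-Lipschitz. ∎

### B.4 Upper Bound and Consequences

**Proof of Theorem 3.** The query count and the bound $\mathrm{Reg}\le\|\theta\|$ are immediate.

*Trust.* Every $\widehat\varphi$ lies in $(0,\pi/2)$. So the projection of $u_d$ onto the first $i$ coordinates is a positive multiple of $u_i$. Moreover $\langle u_i,s_ie_i\rangle>0$, and $\langle u_i,a'(\varphi)\rangle=\sin(\widehat\varphi-\varphi)$ has the sign of the test at $\varphi$. Thus $u_d$ agrees with every test. For $m=1$, it agrees with every answer.

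*One test.* Suppose that a tested vector $a$ has gap $|\langle\theta,a\rangle|=g>0$. By the Chernoff bound, the test has the wrong sign with probability at most

$$\cosh(g/2)^{-m}\le\cosh(\sqrt m\,g/2)^{-1}\le2e^{-\sqrt m\,g/2}.\tag{6}$$

The first inequality uses the concavity of $s\mapsto\log\cosh\sqrt s$. Put $Q(x)=x|x|$. By (6), $\mathbb EQ(s_i\theta_i)\ge\theta_i^2-C/m$.

*One merge.* Condition on everything before merge $i$. Put

$$A=\langle\theta,u_{i-1}\rangle,\qquad b=s_i\theta_i,\qquad\varrho=\sqrt{A^2+b^2}\le S,\qquad F(\varphi)=A\cos\varphi+b\sin\varphi.$$

We claim that the loss $\mathcal L=Q(A)+Q(b)-Q(F(\widehat\varphi))$ has mean at most $C/m$.

If $A,b\le0$, then $F\ge-\varrho$ gives $\mathcal L\le0$. Otherwise $F$ is unimodal on $[0,\pi/2]$. Let $\varphi^\circ$ be its maximizer, and put $\delta=|\widehat\varphi-\varphi^\circ|$. We check that $\mathcal L\le2\varrho^2\delta^2$.

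- If $A,b\ge0$, then $\mathcal L=\varrho^2\sin^2\delta$.
- If the signs differ, assume by symmetry that $A<0<b$. Then $\varphi^\circ=\pi/2$ and $F(\widehat\varphi)=b\cos\delta-|A|\sin\delta$. If this value is nonnegative, its square is at least $b^2-A^2-2b^2\sin^2\delta$. If it is negative, then $b^2\le\varrho^2\sin^2\delta$ and $F(\widehat\varphi)\ge-|A|$, so $\mathcal L\le b^2\le\varrho^2\delta^2$.

It remains to bound $\delta$. Let $X=\sqrt m\,\varrho$ and $x\ge2/X$. By the choice of $J$, the final interval has length at most $x$.

Suppose that $\delta\ge2x$. Then at some step, the interval $I$ ceases to meet $(\varphi^\circ-x,\varphi^\circ+x)$. The midpoint $\varphi$ tested at that step has three properties.

1. It satisfies $|\varphi-\varphi^\circ|\ge x$, and its test has the wrong sign.
2. It lies on the finest dyadic grid of $[0,\pi/2]$ with spacing greater than $x/2$. Indeed, $I$ contained both $\widehat\varphi$ and a point within $x$ of $\varphi^\circ$, so it had length greater than $x$.
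3. Its gap satisfies $|F'(\varphi)|\ge\varrho|\varphi-\varphi^\circ|/5$. For $A,b\ge0$, the gap equals $\varrho\sin|\varphi-\varphi^\circ|$. For $A<0<b$, we have $x\le\pi/4$, so $I$ extends beyond $\pi/4$ and $\varphi\ge\pi/8$. The gap is then at least $\varrho\min\{\sin\varphi,\cos\varphi\}\ge\varrho(\pi/2-\varphi)/5$.

Each grid point is tested at most once. By (6) and a union bound,

$$\mathbb P(\delta\ge2x)\le4\sum_{l\ge0}e^{-X(x+lx/2)/10}\le Ce^{-Xx/10}.$$

Hence $\mathbb E(X\delta)^2\le C$, which proves the claim.

*Summing.* Adding the losses of all sign tests and merges gives $\mathbb EQ(\langle\theta,u_d\rangle)\ge\|\theta\|^2-Cd/m$. For $|x|\le\|\theta\|$, we have

$$\frac{\|\theta\|-x}2\le\frac{\|\theta\|^2-Q(x)}{\|\theta\|}.$$

Taking $x=\langle\theta,u_d\rangle$ completes the proof. ∎

**Proof of Corollary 1.** Let $c_1$ be the constant of Theorem 1, and assume $\rho^2\le c_1/4$.

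For parts 1 and 2, apply Theorem 1 with radius $S'=\min\{S,d/\sqrt n\}$, where $n=d$ and $n=d\log d$ respectively. It gives regret at least $3c_1S'/4$.

For part 3, let $k=\sup_\theta\mathbb E_\theta\widehat k$, which we may assume finite, and let $n=d+k\log^2d$. Assume $\epsilon\le(c_1/4)\min\{S,\sqrt d\}$, and apply Theorem 1 with radius $S'=4\epsilon/c_1\le S$. It gives

$$c_1\min\Big\{S',\frac{d^2}{S'n}\Big\}\le2\epsilon.$$

Since $c_1S'=4\epsilon$, the second term is the minimum. So $n\ge c_1^2d^2/(8\epsilon^2)\ge2d$, and therefore $k\log^2d\ge c_1^2d^2/(16\epsilon^2)$.

Both upper bounds follow from Theorem 3, whose regret bound is at most $\min\{S,\sqrt{Cd/m}\}$. ∎
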